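\documentclass[a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}

\title{An Elementary Approximation Analysis of Level-Set Neural Networks\\ for Elliptic Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the approximation theorem of Hu, Jin, Wang and Xu for level-set neural networks and elliptic interface problems. The interface is treated by a one-dimensional estimate along parallel lines, and the network is written down from a truncated Fourier series by Poisson summation. No approximation theorem for neural networks is invoked, and one argument covers all regularity indices. The conclusion is also stronger. For a solution that is piecewise $H^{\frac32+r}$ in $d$ dimensions, one hidden layer of $W$ neurons, with weights and biases bounded by $W$, achieves an $H^1$ error of order $W^{-\frac{2r+3}{6(d+3)}}$. This improves the earlier rate for every $d\geq1$ and $r>0$, under a weaker condition on the level-set function.
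\end{abstract}

\section{Introduction}

Diffusion through a body made of two materials leads to an elliptic equation whose coefficient jumps across an interface. The solution may be very regular on either side, but it generally has a kink along the interface, which slows down its approximation by smooth functions.

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain that an interface $\Gamma$ divides into subdomains $\Omega_1$ and $\Omega_2$. We denote by $u^*\in H^1(\Omega)$ the weak solution of
\begin{equation}\label{eqn:problem}
\left\{\begin{aligned}
-\nabla\cdot(a\nabla u)+cu&=f, &&\text{in }\Omega_1\cup\Omega_2,\\
[u]=0,\quad [a\nabla u\cdot\mathbf{n}]&=0, &&\text{on }\Gamma,\\
u&=g, &&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
Here $a$ is a positive constant on each subdomain, $0\le c\in L^\infty(\Omega)$, $f\in L^2(\Omega)$ and $g\in H^{\frac12}(\partial\Omega)$. Brackets denote jumps, and $\mathbf{n}$ is a unit normal to $\Gamma$.

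Several neural solvers for such problems supply the geometry to a neural network (NN) as an extra input, e.g., a subdomain label \cite{HuLinLai}, a level-set function \cite{Lai} or its absolute value \cite{Tseng}. Others use one NN per subdomain; see \cite{HuWu} for an error analysis of that approach with randomized NNs. Hu, Jin, Wang and Xu \cite{HJWX} introduced the level-set neural network (LSNN), whose extra input is a sigmoid of the level-set function, as the trial class of their hybrid iterative deep Ritz method. The main new theorem in their convergence analysis is an approximation rate for LSNNs \cite[Theorem 3.2]{HJWX}. Its proof, the only one that we know of, blends mollified extensions of the two pieces of $u^*$ in the extra variable and applies the approximation theorem of G\"uhring and Raslan for deep NNs \cite[Proposition 4.8]{GR}. It also uses an anisotropic embedding, a trace estimate on a steep graph, three cases of the Sobolev embedding, a second mollification for low regularity, and a balance of three auxiliary parameters.

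In this work, we prove a stronger theorem by more elementary means; see Theorem \ref{thm:main} and Corollary \ref{cor:HJWX}. We keep from \cite{HJWX} the idea of blending two extensions, and change the rest. First, we blend with cutoff functions instead of affine weights, so that the error vanishes outside a thin layer. Inside the layer we use the fact that the two extensions agree on $\Gamma$, one line at a time. Second, the blend is a finite sum of products of a function of $\bx$ and a smooth function of the extra variable. Hence the product rule suffices to control its Fourier truncation, and no trace theorem is needed. Third, each Fourier mode is replaced by an explicit sum of translates of $\tanh$.

The individual tools are classical. The layer estimate is a quantitative form of the cutoff argument for functions with zero trace \cite[Section 5.5]{Evans}, and related strip estimates are standard in finite element analysis of interface problems \cite{LMWZ}. Passing from trigonometric polynomials to shallow NNs by quadrature is an idea of Mhaskar and Micchelli \cite{MM}. Poisson summation over the biases of $\tanh$ units also appears in the recent works \cite{FuWang,BiDeng}, which obtain optimal rates for functions with global Sobolev regularity. A much cruder version is enough here, and we prove it in full.

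Section \ref{sec:LSNN} recalls the architecture. Section \ref{sec:analysis} states the result and deduces \cite[Theorem 3.2]{HJWX}, and Appendix \ref{app:proof} contains the proof. Throughout, $\chi$ is the characteristic function of $\Omega_2$. The constant $C$ may change from line to line. It may depend on $d$, $r$, $\Omega$, $u^*$ and the level-set function $\phi$, but never on the parameters $W$, $N$ and $\alpha$ introduced below.

\section{Level-set neural network}\label{sec:LSNN}

A $\tanh$ NN of depth $D$ is a composition of $D$ affine maps $\by\mapsto A_\ell\by+b_\ell$, with $\tanh$ applied componentwise between consecutive maps. Thus depth two means one hidden layer. The width is the largest output dimension of these maps, and the parameter bound is $\max_\ell\{\|A_\ell\|_\infty,\|b_\ell\|_\infty\}$. We take $\|A_\ell\|_\infty$ to be the largest absolute row sum, so our bounds also hold for the individual entries.

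The geometry is described by a level-set function $\phi$: the sets $\Omega_1$, $\Omega_2$ and $\Gamma$ are the parts of $\Omega$ where $\phi>0$, $\phi<0$ and $\phi=0$, respectively. Following \cite{HJWX}, an LSNN with steepness $\alpha>0$ is a function
\[
u_\theta(\bx)=\tilde u(\bx,t_\alpha(\bx)),\quad\text{with } t_\alpha(\bx)=(1+e^{\alpha\phi(\bx)})^{-1},
\]
where $\tilde u:\mathbb{R}^{d+1}\to\mathbb{R}$ is a $\tanh$ NN. We write $u_\theta\in\mathcal{N}_{\tanh}(D,W,B;\alpha)$ if the depth, width and parameter bound of $\tilde u$ are at most $D$, $W$ and $B$. For $\phi\in C^1(\mathbb{R}^d)$, we have
\begin{equation}\label{eqn:t}
0<t_\alpha<1\quad\text{and}\quad|\nabla t_\alpha|\le C\alpha\quad\text{in }\Omega.
\end{equation}

\section{Approximation analysis}\label{sec:analysis}

We work under the following two assumptions.

\begin{Assumption}\label{ass:regularity}
The interface is Lipschitz, in the sense that $\Omega_1$ and $\Omega_2$ are Lipschitz domains, and $u^*|_{\Omega_k}\in H^s(\Omega_k)$ for $k=1,2$, where $s=\frac32+r$ and $r>0$.
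\end{Assumption}

\begin{Assumption}\label{ass:levelset}
The function $\phi$ belongs to $C^1(\mathbb{R}^d)$, and $\nabla\phi\neq\boldsymbol{0}$ at every zero of $\phi$ in $\overline\Omega$.
\end{Assumption}

Assumption \ref{ass:regularity} is \cite[Assumption 2.1]{HJWX}. We need the Lipschitz condition on the subdomains only for the Sobolev extension theorem, which is also the starting point of the proof in \cite{HJWX}: every $H^s$ function on a bounded Lipschitz domain is the restriction of a function in $H^s(\mathbb{R}^d)$ \cite[Theorem 1.4.3.1]{Grisvard}.

Assumption \ref{ass:levelset} is weaker than \cite[Assumption 3.1]{HJWX}, which requires $\phi\in C^\infty(\mathbb{R}^d)$, $\nabla\phi\ne\boldsymbol{0}$ on all of $\overline\Omega$, and two-sided bounds on the measure of $\{|\phi|<\epsilon\}$. In particular, it admits inclusions $\overline\Omega_2\subset\Omega$, for which $\phi$ necessarily has a critical point in $\Omega_2$. The interface may also meet $\partial\Omega$.

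Our main result is the following estimate, which is proved in Appendix \ref{app:proof}.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{ass:regularity} and \ref{ass:levelset}, there are constants $C,W_0,\alpha_0\geq1$ such that, for all $W\ge W_0$ and $\alpha\ge\alpha_0$, some $u_\theta\in\mathcal{N}_{\tanh}(2,W,W;\alpha)$ satisfies
\begin{equation}\label{eqn:main}
\|u_\theta-u^*\|_{H^1(\Omega)}\le C\big(\alpha^{-\frac12}+\alpha W^{-\frac{s}{d+3}}\big).
\end{equation}
In particular, with $\mu=\frac{s}{3(d+3)}=\frac{2r+3}{6(d+3)}$ and $\alpha=W^{2\mu}$, the error is at most $CW^{-\mu}$ for all large $W$.
\end{Theorem}

The theorem of Hu, Jin, Wang and Xu follows by comparing exponents. It is stated in the broken norm $\|u\|_V^2=\|u\|_{H^1(\Omega_1)}^2+\|u\|_{H^1(\Omega_2)}^2$, which equals the $H^1(\Omega)$ norm for $u\in H^1(\Omega)$. As in \cite{HJWX}, the steepness $\alpha$ is chosen as a power of $W$.

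\begin{Corollary}[{\cite[Theorem 3.2]{HJWX}}]\label{cor:HJWX}
Let Assumptions \ref{ass:regularity} and \ref{ass:levelset} hold, and put $\gamma=\min\{\frac{2r+1}{2d},\frac12\}$. For every sufficiently large $W$, there are $\alpha>0$ and $u_\theta\in\mathcal{N}_{\tanh}\big(2\log(d+2+r),W,W^{\frac92+\frac{2r+2}{d+1}};\alpha\big)$ with
\[
\|u_\theta-u^*\|_V\le W^{-\frac{\gamma(r-\nu)}{(d+1)(1+\gamma r+1.5\gamma)}}\quad\text{for all }\nu>0.
\]
\end{Corollary}

\begin{proof}
The stated class contains $\mathcal{N}_{\tanh}(2,W,W;\alpha)$. Since $\gamma^{-1}\ge2$, $(r+\frac32)(r+\frac72)-6r=(r-\frac12)^2+5>0$ and $d+3\le2(d+1)$, we have
\[
\frac{\gamma(r-\nu)}{(d+1)(1+\gamma r+1.5\gamma)}\le\beta:=\frac{r}{(d+1)(r+\frac72)}<\frac{r+\frac32}{6(d+1)}\le\mu.
\]
Hence the bound $CW^{-\mu}$ of Theorem \ref{thm:main} is at most $W^{-\beta}$ for large $W$, which proves the claim.
\end{proof}

\begin{Remark}
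The delicate term in either proof is $\alpha$ times the $L^2$ norm, over the transition layer, of the difference of the two extensions. In \cite[Appendix A, Step 3]{HJWX} this norm is bounded by $C\delta$, where $\delta$ is a mollification parameter, and the term is then recorded as $C\delta$. The factor $\alpha$ appears to be lost there, and it matters for the subsequent choice $\delta=\alpha^{-\gamma/2}$. Step 1 below bounds this term directly from the condition $[u^*]=0$. No estimate from \cite{HJWX} is used.
\end{Remark}

\section{Conclusions}

We have derived the approximation theorem for LSNNs from an estimate along lines, Fourier truncation and Poisson summation. One hidden layer suffices, and its parameters are bounded by the width. The exponent $\mu$ grows linearly with the piecewise regularity, whereas the exponent in \cite{HJWX} stays below $\frac1{d+1}$. We do not claim that $\mu$ is optimal. Like \cite[Theorem 3.2]{HJWX}, the result concerns the solution $u^*$; we have not considered the flux or the training of the network.

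\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

There are three steps. Step 1 lifts $u^*$ to a function $v(\bx,t)$ that does not depend on $\alpha$ or $W$. Step 2 replaces $v$ by a trigonometric polynomial, and Step 3 replaces the polynomial by an NN. We always take $\alpha\ge1$.

Fix a cube $Q=(-\pi L,\pi L)^d\supset\overline\Omega$. Extend $u^*|_{\Omega_k}$ to $U_k\in H^s(\mathbb{R}^d)$ with compact support in $Q$, and put $w=U_2-U_1$. Then $u^*=U_1+\chi w$ a.e.\ in $\Omega$. In particular $\chi w\in H^1(\Omega)$, which is how the condition $[u^*]=0$ enters.

\medskip
\noindent{\it Step 1. Lifting of $u^*$.}
We claim that for each $\bz\in\overline\Omega$ there are an open ball $K$ centered at $\bz$ and a smooth $2\pi$-periodic function $h:\mathbb{R}\to\mathbb{R}$ such that, for all large $\alpha$,
\begin{equation}\label{eqn:local}
\|E\|_{H^1(K\cap\Omega)}\le C\alpha^{-\frac12},\quad\text{with } E=w\,(h(t_\alpha)-\chi).
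\end{equation}
If $\phi(\bz)\ne0$, then $\chi$ is constant on $K\cap\Omega$ for small $K$, and we let $h$ be that constant.

Now let $\phi(\bz)=0$. Since $\Omega$ is Lipschitz, there is a nonempty open cone of directions along which short steps from points of $\Omega$ near $\bz$ stay in $\Omega$. (At an interior point every direction will do.) This cone is not contained in the hyperplane $\nabla\phi(\bz)^\perp$. Hence there are a unit vector $\bo$ and $\rho,\kappa>0$ such that, for the ball $K$ of radius $\rho$ about $\bz$,
\begin{equation}\label{eqn:direction}
(K\cap\Omega)+\tau\bo\subset\Omega\quad\text{for }0\le\tau\le\rho,\qquad |\partial_{\bo}\phi(\bx)|\ge\kappa\quad\text{for }|\bx-\bz|<2\rho.
\end{equation}
We put the transition of $h(t_\alpha)$ on the side from which $\bo$ points toward $\Gamma$. Suppose first that $\partial_{\bo}\phi(\bz)<0$, and choose $h=0$ on $[0,\frac14]$ and $h=1$ on $[\frac12,1]$. We have $t_\alpha>\frac12$ where $\phi<0$, and $t_\alpha<\frac14$ where $\phi\ge2/\alpha$. So $E$ and $\nabla E$ vanish a.e.\ in $K\cap\Omega$ outside the layer
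\[
S=\{\bx\in K\cap\Omega:\ 0<\phi(\bx)<2/\alpha\},
\]
and on $S$ we have $|E|+|\nabla E|\le C(\alpha|w|+|\nabla w|)$ by \eqref{eqn:t}.

For $\by\in\bo^\perp$, let $\Lambda_{\by}=\by+\mathbb{R}\bo$ and $m(\by)=\|\nabla w\|_{L^\infty(\Lambda_{\by})}$. (If $d=1$, there is one line and no integration in $\by$.) Since $s-1>\frac12$, the embedding $H^{s-1}(\mathbb{R})\hookrightarrow L^\infty(\mathbb{R})$ and Plancherel's theorem give
\[
\int_{\bo^\perp}m(\by)^2\,{\rm d}\by\le C\int_{\bo^\perp}\|\nabla w\|_{H^{s-1}(\Lambda_{\by})}^2\,{\rm d}\by\le C\|w\|_{H^s(\mathbb{R}^d)}^2.
\]
For almost every $\by$, the function $w$ is Lipschitz on $\Lambda_{\by}$ with constant $m(\by)$, and $\chi w\in H^1(\Lambda_{\by}\cap\Omega)$. Fix such a line, and let $\alpha\ge2/(\kappa\rho)$ and $\bx\in S\cap\Lambda_{\by}$. By \eqref{eqn:direction}, $\phi$ changes sign at a point $\bx+\tau\bo\in\Omega$ with $0<\tau<2/(\kappa\alpha)$. At this point $\chi$ jumps and $\chi w$ does not, so $w$ vanishes there. Thus $|w(\bx)|\le2m(\by)/(\kappa\alpha)$, and consequently $|E|+|\nabla E|\le Cm(\by)$ a.e.\ on $S\cap\Lambda_{\by}$. This set has length at most $2/(\kappa\alpha)$, because $\partial_{\bo}\phi\le-\kappa$ on the interval $K\cap\Lambda_{\by}$. Therefore
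\[
\|E\|_{H^1(K\cap\Omega)}^2\le C\alpha^{-1}\int_{\bo^\perp}m(\by)^2\,{\rm d}\by\le C\alpha^{-1}.
\]
If $\partial_{\bo}\phi(\bz)>0$, the same argument applies with $h=0$ on $[0,\frac12]$, $h=1$ on $[\frac34,1]$, and the layer $-2/\alpha<\phi<0$. This proves \eqref{eqn:local}.

Cover $\overline\Omega$ by finitely many of these balls $K_j$, with associated functions $h_j$, and take $\zeta_j\in C_c^\infty(K_j)$ with $\sum_j\zeta_j=1$ on $\overline\Omega$. Define
\[
v(\bx,t)=U_1(\bx)+\sum_j\zeta_j(\bx)w(\bx)h_j(t).
\]
Then $v(\cdot,t_\alpha)-u^*=\sum_j\zeta_jw\,(h_j(t_\alpha)-\chi)$, so by \eqref{eqn:local} there is $\alpha_0\geq1$ such that
\begin{equation}\label{eqn:err1}
\|v(\cdot,t_\alpha)-u^*\|_{H^1(\Omega)}\le C\alpha^{-\frac12}\quad\text{for }\alpha\ge\alpha_0.
\end{equation}

\medskip
\noindent{\it Step 2. Fourier truncation of $v$.}
Each term of $v$ has the form $F(\bx)h(t)$, where $F\in H^s(\mathbb{R}^d)$ has compact support in $Q$ and $h$ is smooth and $2\pi$-periodic. For an integer $N\ge1$, let $F_N$ and $h_N$ be the partial sums of their Fourier series, on $Q$ and $(0,2\pi)$, of degree $N$ in each variable. Parseval's identity and the rapid decay of the Fourier coefficients of $h$ give
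\[
\|F-F_N\|_{L^2(Q)}\le CN^{-s},\quad\|F-F_N\|_{H^1(Q)}\le CN^{1-s},\quad\|h-h_N\|_{C^1}\le CN^{-s}.
\]
By the product rule and \eqref{eqn:t}, all $G\in H^1(\Omega)$ and $q\in C^1[0,1]$ satisfy
\[
\|G\,q(t_\alpha)\|_{H^1(\Omega)}\le C\|q\|_{C^1}\big(\|G\|_{H^1(\Omega)}+\alpha\|G\|_{L^2(\Omega)}\big).
\]
We apply this to both terms of $Fh-F_Nh_N=(F-F_N)h_N+F(h-h_N)$ and sum over the terms of $v$. The result is a real-valued trigonometric polynomial
\[
P(\bx,t)=\sum_{|\bk|_\infty,|l|\le N}p_{\bk l}\,e^{\ii(\bk\cdot\bx/L+lt)},\quad\text{with }|p_{\bk l}|\le C,
\]
such that
\begin{equation}\label{eqn:err2}
\|(P-v)(\cdot,t_\alpha)\|_{H^1(\Omega)}\le C(N^{1-s}+\alpha N^{-s}).
\end{equation}

\medskip
\noindent{\it Step 3. Construction of the network.}
On $Q\times[0,1]$, every phase $\bk\cdot\bx/L+lt$ lies in $[-n,n]$, where $n=(4d+1)N$. The function $\psi(y)=e^{\ii y}\sech^2y$ is a Schwartz function with integral $I=\pi/\sinh(\pi/2)\neq0$. We approximate $e^{\ii y}$ on $[-n,n]$ by
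\[
T(y)=1+\frac{\ii}{nI}\sum_{|j|\le2n^2}e^{\ii j/n}\Big[\tanh\Big(y-\frac jn\Big)+\tanh\frac jn\Big],
\]
which satisfies
\[
T(0)=1\quad\text{and}\quad T'(y)=\frac{\ii e^{\ii y}}{nI}\sum_{|j|\le2n^2}\psi\Big(\frac jn-y\Big).
\]
Since $\widehat\psi(\xi)=\int_{\mathbb{R}}\psi(y)e^{-\ii\xi y}\,{\rm d}y$ decays faster than any power, Poisson summation gives, uniformly in $y$,
\[
\frac1n\sum_{j\in\mathbb{Z}}\psi\Big(\frac jn-y\Big)=\sum_{j\in\mathbb{Z}}\widehat\psi(2\pi nj)e^{-2\pi\ii njy}=I+O(n^{-s-d-3}).
\]
For $|y|\le n$, the terms with $|j|>2n^2$ on the left have $|j/n-y|>n$, so they contribute $O(e^{-2n})$. Hence $T'(y)=\ii e^{\ii y}+O(n^{-s-d-3})$ on $[-n,n]$, and integrating from $0$ yields
\begin{equation}\label{eqn:T}
|T(y)-e^{\ii y}|+|T'(y)-\ii e^{\ii y}|\le Cn^{-s-d-2}\quad\text{for }|y|\le n.
\end{equation}
Now define
\[
\tilde u(\bx,t)=\operatorname{Re}\sum_{|\bk|_\infty,|l|\le N}p_{\bk l}\,T(\bk\cdot\bx/L+lt)\quad\text{and}\quad u_\theta=\tilde u(\cdot,t_\alpha).
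\]
There are $(2N+1)^{d+1}$ terms, and differentiating a phase costs a factor of at most $CN$. So by \eqref{eqn:T}, the difference $\tilde u-P$ and its first derivatives are bounded by $CN^{-s}$ on $Q\times[0,1]$. The chain rule and \eqref{eqn:t} then give
\begin{equation}\label{eqn:err3}
\|u_\theta-P(\cdot,t_\alpha)\|_{H^1(\Omega)}\le C\alpha N^{-s}.
\end{equation}

Taking the real part affects only the output coefficients, so $\tilde u$ is a real $\tanh$ NN with one hidden layer of $(2N+1)^{d+1}(4n^2+1)$ neurons. Its hidden weights and biases are $O(N)$, and the absolute values of its output weights and output bias sum to $O(N^{d+2})$. Its width and parameter bound are therefore at most $W_0N^{d+3}$ for some constant $W_0$. Given $W\ge W_0$, we take $N=\lfloor(W/W_0)^{\frac1{d+3}}\rfloor$, so that $u_\theta\in\mathcal{N}_{\tanh}(2,W,W;\alpha)$ and $N^{-s}\le CW^{-\frac s{d+3}}$. Finally, since $s\geq\frac32$,
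\[
N^{1-s}\le N^{-\frac s3}=(\alpha^{-\frac12})^{\frac23}(\alpha N^{-s})^{\frac13}\le\alpha^{-\frac12}+\alpha N^{-s}.
\]
Adding \eqref{eqn:err1}, \eqref{eqn:err2} and \eqref{eqn:err3} proves \eqref{eqn:main}. \qed

\end{document}
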